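# On Sparse Matrix Updating at the Rate of the Best Sparse Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite matrix of order $n$, possibly dense, is known only through its products with vectors, that is, through gradient differences. Its eigenvalues lie in $[1,\kappa]$, and some unknown matrix with a given sparsity pattern of treewidth $w$ preconditions it to condition number at most $\sigma$. A randomized updating procedure is derived that matches the best preconditioner of this pattern, within any fixed factor greater than one, after $w^2\sqrt\sigma\log\kappa$ products, apart from logarithmic factors. It stores only the $O(nw\log n)$ entries of the pattern as filled by nested dissection. A dense variant, which loses a factor $O(\log n)$ in the condition number, replaces $w^2$ by $w$. For band patterns with $w\ge2$, every randomized method is shown to need a multiple of $w\sqrt\sigma\log\kappa$ products just to halve the error in the quadratic. This lower bound assumes that $\sigma$ exceeds a constant, that $n$ exceeds a fixed power of $w\sigma\log\kappa$, and that $\kappa$ exceeds a fixed power of $n$. Exact arithmetic is assumed throughout.

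## 1. Introduction

Toint [17] showed how a sparse symmetric approximation to a Hessian can be revised from gradient differences without losing its sparsity. His correction is least in the Frobenius norm. He observed that weighted norms would be more valuable, and explained why his technique does not extend to them. The weight that matters for minimization is the inverse of the Hessian $A$. Indeed, the least spectral norm of $A^{-1/2}(cB-A)A^{-1/2}$ over scalars $c$ is $(k-1)/(k+1)$, where $k$ is the ratio of the extreme eigenvalues of $B^{-1}A$. Conjugate gradients preconditioned by $B$ need $O(\sqrt k)$ gradients per digit.

This suggests a standard by which to judge sparse updating, whether or not the Hessian really has the assumed pattern. Let $\kappa_*$ be the least $k$ that the pattern allows. Someone who knew the best sparse matrix could minimize at the rate $\sqrt{\kappa_*}$. We ask whether a method that has to learn this matrix from gradients can do as well.

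When $A$ is exactly sparse, it can be recovered from a few differences (Powell and Toint [15]), and there are positive definite sparse updates (Fletcher [8]). For dense $A$, nearly best sparse approximations in the Frobenius norm can be found from few products [1], [14], but they need not be good preconditioners. Best preconditioners of a given pattern were studied by Greenbaum and Rodrigue [9].

The closest complexity result is due to Jambulapati, Li, Musco, Shiragur, Sidford and Tian [10]. Apart from logarithms, they find a nearly best diagonal preconditioner from $\kappa_*^{3/2}$ products, and a nearly best nonnegative combination of given semidefinite matrices from $\kappa_*^2$ products. They ask whether $\sqrt{\kappa_*}$ can be reached in the diagonal case. Doğan, Ergür and Tsigaridas [7] treat block diagonal scalings by geodesic convexity, with rates for the Frobenius condition number. The rate of conjugate gradients is optimal in high dimension, even among randomized methods [6], [16], so the exponent $1/2$ cannot be lowered.

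We attain this exponent for every pattern, at the price of a factor that depends on its treewidth $w$. Suppose that a bound $\sigma\ge\kappa_*$ is given and that the spectrum of $A$ lies in $[1,\kappa]$. Logarithmic factors are omitted from the first two counts below.

* A sparse procedure reaches condition number $(1+\delta)\kappa_*$, for any fixed $\delta>0$, after $w^2\sqrt\sigma\log\kappa$ products. Its matrix has the given pattern together with the fill of nested dissection (Theorem 1).
* A dense variant reaches condition number $O(\kappa_*\log n)$ after $w\sqrt\sigma\log\kappa$ products (Theorem 2).
* For band patterns, in the range of parameters stated in the abstract, no randomized minimization method can improve on the second count by more than a factor $O(\log^4n)$ (Theorem 3).

The diagonal case of Theorem 1 answers the question of [10].

Several ideas are borrowed. Continuation in a shift is used in [10]. Our increasing updates, which compare a soft maximum with a soft minimum and are analyzed in phases, follow Young's method [20] for packing and covering. The group of triangular factors is described in [18], and nested dissection is used for a different preconditioning problem in [11]. The use of Wishart matrices for lower bounds comes from Braverman, Hazan, Simchowitz and Woodworth [4]. The main new ingredient is a second measure of progress, based on Cholesky pivots. It limits the number of updates that fail to improve the condition number, with only a logarithmic dependence on $\sigma$.

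Section 2 states the problem and the sparse procedure, which is justified in Section 3. Section 4 gives the dense variant, Section 5 proves the lower bound, and Section 6 contains some further remarks.

## 2. Problem Formulation and Updating Procedure

Let $f(x)=\frac12x^TAx-b^Tx$ on $R^n$, $n\ge2$, where $A$ is symmetric and

$$I\preceq A\preceq\kappa I \tag{1}$$

for a known $\kappa\ge3$. A gradient difference gives the vector $Ax$ for an $x$ of our choice, and we call this a *product*. For $P\succ0$, let $\operatorname{cond}(A,P)$ be the ratio of the extreme eigenvalues of $P^{-1}A$. We write $\langle X,Y\rangle=\operatorname{tr}XY$, and $X[\pi]$ denotes the principal submatrix on the index set $\pi$.

A *pattern* $J$ is a symmetric set of index pairs that contains the diagonal. Let $\kappa_J(A)$ be the least $k$ such that

$$A\preceq B^*\preceq kA \tag{2}$$

for some symmetric $B^*$ that vanishes outside $J$. This is the least value of $\operatorname{cond}(A,B)$ over positive definite $B$ of pattern $J$. We are given $J$ and a number $\sigma\ge\kappa_J(A)$.

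We also suppose that a nested dissection of $J$ is given. That is, the indices are partitioned into blocks that form the nodes of a rooted forest, and the blocks of $i$ and $j$ lie on a common path from a root whenever $(i,j)\in J$. Let each such path contain at most $\ell$ blocks and at most $t$ indices. If the graph of $J$ has treewidth at most $w$, where $w\ge1$, then repeated removal of balanced separators gives

$$\ell\le1+\log_2n,\qquad t\le(w+1)\ell \tag{3}$$

(see [3]). The band $|i-j|\le w$ is an example.

Replace each block by a chain, so that the nodes of the forest become single indices. Let $\pi(j)$ consist of $j$ and its ancestors, and let $S(j)$ consist of $j$ and its descendants. The *filled pattern* $F$ is the set of pairs with $i\in\pi(j)$ or $j\in\pi(i)$. It contains $J$ and has at most $2nt$ elements. From now on

$$\kappa_*=\kappa_F(A)\le\kappa_J(A)\le\sigma .$$

Let $\mathcal T$ be the set of matrices with positive diagonal whose $j$th row is supported in $\pi(j)$ for every $j$. It is a group under multiplication. Let $\mathcal K$ be the set of positive definite matrices of pattern $F$. Cholesky elimination from the leaves shows that $\mathcal K=\{T^TT:T\in\mathcal T\}$. Hence $\mathcal K$ is invariant under $B\mapsto T^TBT$ for $T\in\mathcal T$. Moreover, each $B\in\mathcal K$ is a sum of matrices $vv^T$, each $v$ being supported in some $\pi(j)$. Therefore

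$$X[\pi(j)]\preceq X'[\pi(j)]\ \text{ for all } j\quad\Longrightarrow\quad\langle X,B\rangle\le\langle X',B\rangle\ \text{ for all } B\in\mathcal K. \tag{4}$$

Fix a tolerance $0<\delta\le1/20$ and a failure probability $0<\zeta\le1/2$. Let $p$ be the least even integer that is at least $\delta^{-1}\log n$, and put

$$L=\log(n\sigma\zeta^{-1}\log\kappa),\qquad K=\lceil2p\delta^{-3}t\log(6\sigma)\rceil .$$

The procedure keeps a matrix $P=T^TT\in\mathcal K$ and a shift $\tau\ge0$. With $A_\tau=A+\tau I$, define

$$M=T^{-T}A_\tau T^{-1},\qquad U=\operatorname{tr}M^{-p},\qquad V=\operatorname{tr}M^p,\qquad X=\frac{M^{-p}}U,\qquad Y=\frac{M^p}V. \tag{5}$$

Thus $X$ is concentrated on the directions in which $P$ is too large, and $Y$ on those in which it is too small. These matrices are never formed. Lemma 1 below provides the entries in $F$ of estimates $\tilde X$ and $\tilde Y$, of trace one, such that for all $j$

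$$e^{-\delta}X[\pi(j)]\preceq\tilde X[\pi(j)]\preceq e^{\delta}X[\pi(j)],\qquad e^{-\delta}Y[\pi(j)]\preceq\tilde Y[\pi(j)]\preceq e^{\delta}Y[\pi(j)]. \tag{6}$$

The procedure starts with $P=I$ and $\tau=\kappa/\delta$. Steps 1 and 2 together are called a *phase*.

*Step 1.* Estimate $Y$, and set $m_j=\tilde Y_{jj}$ and $\mu_i=\sum_{j\in S(i)}m_j$. These weights are kept fixed during the phase.

*Step 2.* Make the following update $K$ times, each time with fresh estimates for the current $P$. Call $j$ *active* if some vector $v_j$ supported in $\pi(j)$ satisfies

$$v_j^T\tilde Yv_j>e^{6\delta}\,v_j^T\tilde Xv_j . \tag{7}$$

For each active $j$, choose such a vector and scale it so that $\sum_i\mu_i(v_j)_i^2=1$. Then replace $P$ by

$$P_+=T^T\Big(I+\frac\delta pE\Big)T,\qquad E=\sum_{j\text{ active}}m_jv_jv_j^T. \tag{8}$$

*Step 3.* Replace $1+\tau$ by $\max\{1,\,e^{-\delta^3/p}(1+\tau)\}$. Stop if $\tau=0$, and otherwise return to Step 1.

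The update (8) preserves symmetry, positive definiteness and the pattern $F$.

## 3. Justification of the Procedure

**THEOREM 1.** *Assume (1) and $\kappa_J(A)\le\sigma$. With probability at least $1-\zeta$, the procedure returns a matrix $P\in\mathcal K$ with*

$$\operatorname{cond}(A,P)\le e^{19\delta}\kappa_F(A)\le e^{19\delta}\kappa_J(A).$$

*It uses $t^2\sqrt\sigma\,(L/\delta)^{O(1)}\log\kappa$ products, on average $O(nt^2)$ further operations per product, and $O(nt)$ storage.*

Conjugate gradients preconditioned by $P$ then reduce $f-\min f$ by a factor $\varepsilon$ in $O(\sqrt{\kappa_*}\log(2/\varepsilon))$ further products.

We use the following standard facts. For positive definite $G$ and $H$, the Lieb–Thirring and Golden–Thompson inequalities state that

$$\operatorname{tr}(GH)^p\le\operatorname{tr}G^pH^p,\qquad\operatorname{tr}\exp(\log G+\log H)\le\operatorname{tr}GH . \tag{9}$$

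Also, $\log$ and $\operatorname{tr}\exp$ are monotone in the order $\preceq$ (see [2]). The singular values of an $a\times a'$ standard normal matrix, $a\le a'$, lie in the interval

$$\big[\sqrt{a'}-\sqrt a-h,\ \sqrt{a'}+\sqrt a+h\big] \tag{10}$$

with probability at least $1-2e^{-h^2/2}$ (see [5]).

The quality of $P$ will be measured by

$$\psi=(UV)^{1/p}.$$

Since $n^{1/p}\le e^\delta$, we have $\operatorname{cond}(A_\tau,P)\le\psi\le e^{2\delta}\operatorname{cond}(A_\tau,P)$. Hence $\psi\le e^{3\delta}$ at the start. By (1), multiplying $1+\tau$ by $e^{-h}$ multiplies $\psi$ by at most $e^h$.

Let $B^*\in\mathcal K$ satisfy (2) with $k=\kappa_*$, and put $B^*_\tau=B^*+\tau I$. The matrix $\hat B=T^{-T}B_\tau^*T^{-1}$ satisfies $M\preceq\hat B\preceq\kappa_*M$. Hölder's inequality therefore gives

$$\langle M^{-p},\hat B\rangle\,\langle M^p,\hat B^{-1}\rangle\le\kappa_*\operatorname{tr}M^{1-p}\operatorname{tr}M^{p-1}\le e^{2\delta}\kappa_*\psi^{p-1}. \tag{11}$$

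These observations and the next lemma hold for any nonsingular $T$.

**LEMMA 1.** *Suppose that $\psi\le\rho$ for a known $\rho$. Let $G$ be a given nonsingular matrix, and let $Z$ be $GM^pG^T$ or $GM^{-p}G^T$. One can generate $s=O(\delta^{-2}(t+\log(n/\zeta')))$ random vectors, at a cost of $O(p\sqrt\rho\log(p/\delta))$ products each, whose sample covariance $\tilde Z$ satisfies*

$$e^{-\delta/2}Z[\pi(j)]\preceq\tilde Z[\pi(j)]\preceq e^{\delta/2}Z[\pi(j)]\quad\text{for all } j$$

*with probability at least $1-\zeta'$.*

*Proof.* By (10) and a union bound, the sample covariance of $s$ independent centered normal vectors is within a factor $e^{\pm\delta/4}$ of their covariance on every $\pi(j)$, with probability at least $1-\zeta'/2$. In the first case we use the vectors $GM^{p/2}g$, with $g$ standard normal.

For the second case, apply the first with $G=I$ to obtain an estimate $\tilde V$ within a factor two of $V$. The spectrum of $M$ then lies in $[a/(2\rho),a]$, where $a=(2\tilde V)^{1/p}$. Chebyshev iteration provides a polynomial $q$ of degree $O(\sqrt\rho\log(p/\delta))$ with $|\lambda q(\lambda)-1|\le\delta/(8p)$ on this interval. The covariance of $Gq(M)^{p/2}g$ is within a factor $e^{\pm\delta/4}$ of $Z$. ∎

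Taking $G=I$ and $\rho=3\sigma$, and dividing by the traces, we obtain (6). We assume in the next three lemmas that all estimates satisfy (6).

**LEMMA 2.** *Each update satisfies $0\preceq E\preceq I$, $V_+\le V$ and $U_+V_+^{1-\delta}\le UV^{1-\delta}$. In particular, it does not increase $\psi$.*

*Proof.* The scaling of $v_j$ gives $(v_j^Tz)^2\le\sum_{i\in\pi(j)}z_i^2/\mu_i$. Multiplying by $m_j$ and summing, we find $z^TEz\le\|z\|^2$.

Let $a=\langle Y,E\rangle$. By (6) and (7), $\langle X,E\rangle\le e^{-4\delta}a$. For $0\le x\le1$ we have

$$(1+\delta x/p)^p\le1+\delta e^\delta x,\qquad(1+\delta x/p)^{-p}\le(1+\delta x)^{-1}\le1-\delta e^{-\delta}x .$$

The first inequality of (9) now gives

$$\frac{U_+}U\le\langle X,(I+\delta E/p)^p\rangle\le\exp(\delta e^{-3\delta}a),\qquad\frac{V_+}V\le\langle Y,(I+\delta E/p)^{-p}\rangle\le\exp(-\delta e^{-\delta}a).$$

The lemma follows because $e^{-2\delta}\le1-\delta$. ∎

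Let $\Omega$ be the set of active indices at some update. It contains all descendants of its elements. The next lemma shows that $P$ is nearly optimal as soon as $Y$ gives little weight to $\Omega$.

**LEMMA 3.** *If $\sum_{j\in\Omega}Y_{jj}\le5\delta^2$, then $\psi\le e^{18\delta}\kappa_*$.*

*Proof.* Let $y$ be a centered random vector with covariance $Y$. We construct a random vector $x$ whose covariance $C$ satisfies

$$C[\pi(j)]\preceq e^{8\delta}X[\pi(j)]\quad\text{for all } j. \tag{12}$$

For $j\notin\Omega$, put $x_j=y_j$. Then $\pi(j)$ is disjoint from $\Omega$, and (12) follows from (6) and the failure of (7).

Treat the indices $j\in\Omega$ in order of increasing depth. With $\pi'=\pi(j)\setminus\{j\}$, put

$$x_j=X_{j\pi'}X[\pi']^{-1}x_{\pi'},$$

which is zero if $j$ is a root. Write this extension as $x_{\pi(j)}=Gx_{\pi'}$. Then $C[\pi(j)]=GC[\pi']G^T$, whereas $X[\pi(j)]$ is $GX[\pi']G^T$ plus a positive Schur complement in position $(j,j)$. So (12) follows by induction.

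By (12), $\mathbb E\|x\|^2\le e^{8\delta}$. Applying the Cauchy–Schwarz inequality to the components in $\Omega$, and using $\delta\le1/20$, we get

$$\mathbb E\,x^Ty\ge1-5\delta^2-\sqrt5\,\delta e^{4\delta}\ge1-3\delta\ge e^{-4\delta}.$$

Since $\hat B\in\mathcal K$, relations (4), (12) and (11) yield

$$e^{-8\delta}\le\mathbb E(x^T\hat Bx)\,\mathbb E(y^T\hat B^{-1}y)\le e^{8\delta}\langle X,\hat B\rangle\langle Y,\hat B^{-1}\rangle\le e^{10\delta}\kappa_*/\psi .\qquad∎$$

An update may have many active indices and still change $\psi$ very little. We now show that such updates increase the pivots of $P$, so that they cannot continue for a whole phase.

**LEMMA 4.** *If a phase begins with $\psi=\psi_0\le3\sigma$, then it ends with*

$$\psi\le\max\{e^{-\delta^3/p}\psi_0,\ e^{18\delta}\kappa_*\}.$$

*Proof.* The subscript $0$ refers to the beginning of the phase. If the phase ends with $V\le e^{-\delta^2}V_0$, then Lemma 2 gives $UV\le e^{-\delta^3}U_0V_0$, as required. We may therefore assume that $V>e^{-\delta^2}V_0$ throughout the phase. Then $U\le e^{\delta^2}U_0$, and

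$$P_0\preceq P\preceq U^{1/p}A_\tau\preceq(UV_0)^{1/p}P_0\preceq6\sigma P_0 . \tag{13}$$

Consider the pivots

$$d_j=T_{jj}^2=\min\{x^TPx:\ x_j=1,\ x\text{ supported in }S(j)\}.$$

By (13), each grows by a factor of at most $6\sigma$ during the phase. For a single update, write $I+\delta E/p=G^TG$ with $G\in\mathcal T$. The new factor is $GT$, so $d_j$ is multiplied by $G_{jj}^2$, and

$$G_{jj}^{-2}\le\big((I+\delta E/p)^{-1}\big)_{jj}\le1-\frac\delta{2p}E_{jj}.$$

The update therefore increases $\sum_j\mu_j\log d_j$ by at least

$$\frac\delta{2p}\sum_j\mu_jE_{jj}=\frac\delta{2p}\sum_{j\in\Omega}m_j .$$

Because $\sum_j\mu_j\le t$, the total increase over the $K$ updates is at most $t\log(6\sigma)$. By the choice of $K$, some update has

$$\sum_{j\in\Omega}m_j\le\delta^2 . \tag{14}$$

It remains to pass from the weights $m_j$ to the matrix $Y$ of that update. Put $q=(p-1)/2$ and

$$H=A_\tau^{1/2}P^{-1}A_\tau^{1/2},\qquad\Pi=A_\tau^{1/2}P[\Omega]^{-1}A_\tau^{1/2},$$

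where $P[\Omega]^{-1}$ is extended by zeros. Define $H_0$ and $\Pi_0$ from $P_0$ and the same $\Omega$. Let $I_\Omega$ be the coordinate projector on $\Omega$. The columns of $T$ and $T^{-1}$ with indices in $\Omega$ are supported in $\Omega$, so $P[\Omega]^{-1}=T^{-1}I_\Omega T^{-T}$. It follows that

$$\|\Pi^{1/2}H^q\|_F^2=\operatorname{tr}I_\Omega M^p=V\sum_{j\in\Omega}Y_{jj},$$

and the same identity holds with the subscript $0$. We also have $\Pi\preceq H\preceq H_0$ and $\Pi\preceq\Pi_0$.

By (9) and the monotonicity of the logarithm,

$$\operatorname{tr}H^{q+1}H_0^q\ge\operatorname{tr}\exp\big((q+1)\log H+q\log H_0\big)\ge\operatorname{tr}H^p=V.$$

Hence

$$\|H^{1/2}(H^q-H_0^q)\|_F^2=V-2\operatorname{tr}H^{q+1}H_0^q+\operatorname{tr}HH_0^{p-1}\le V_0-V\le\delta^2V_0 .$$

The triangle inequality, together with (6) and (14), gives

$$\|\Pi^{1/2}H^q\|_F\le\|\Pi_0^{1/2}H_0^q\|_F+\|H^{1/2}(H^q-H_0^q)\|_F\le(e^{\delta/2}+1)\,\delta\sqrt{V_0}.$$

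Thus $\sum_{j\in\Omega}Y_{jj}\le e^{\delta^2}(e^{\delta/2}+1)^2\delta^2\le5\delta^2$. Lemma 3 applies at this update, and the later updates do not increase $\psi$. ∎

*Proof of Theorem 1.* Step 3 multiplies $\psi$ by at most $e^{\delta^3/p}$. By Lemmas 2 and 4, the inequality $\psi\le e^{19\delta}\kappa_*\le3\sigma$, which is true at the start, persists as long as the estimates satisfy (6). In particular, Lemma 1 is applicable at every call up to the first failure.

There are $O(p\delta^{-3}\log(\kappa/\delta))$ phases of $K$ updates each. Take $\zeta'$ to be $\zeta$ divided by the number of estimates. Since $K$ and $s$ are both at most $t(L/\delta)^{O(1)}$, the stated probability and number of products follow.

Each product is accompanied by two triangular solves, which cost $O(nt)$ operations. The entries in $F$ of the sample covariances are accumulated one vector at a time, at the same cost. Symmetric elimination tests (7) and finds $v_j$ in $O(t^3)$ operations. Forming $E$, $G$ and $GT$ takes $O(nt^2)$ operations. Every update uses at least $t$ products, and every matrix of order $n$ that is stored vanishes outside $F$. This proves the remaining assertions. ∎

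## 4. A Variant with Fewer Products

One factor $t$ in Theorem 1 is the size of the samples, and the other is the length of a phase. The second can be removed if $P$ is allowed to be dense.

**THEOREM 2.** *Assume (1), (3) and $\kappa_J(A)\le\sigma$. There is a randomized method that uses $O(w\sqrt\sigma\,L^4\log\kappa)$ products and returns, with probability at least $1-\zeta$, a positive definite matrix $P$, in general dense, with*

$$\operatorname{cond}(A,P)\le2\ell\,\kappa_J(A).$$

*Proof.* Take $\delta=1/20$ and start as before. Write the current matrix as $P=T^TT$, where $T$ is now any nonsingular factor, and keep the definitions of $M$, $U$, $V$ and $\psi$. Put

$$X'=T^{-1}M^{-p}T^{-T},\qquad Y'=T^TM^pT .$$

An iteration consists of the following operations, in which Lemma 1 is used with $\rho=2\ell\sigma$.

(a) Compute an estimate $\tilde X'$ of $X'$. Find $R\in\mathcal T$ such that $(R\tilde X'R^T)[\pi(j)]=I$ for all $j$. For this, let $R[\pi(j)]$ be the inverse of the lower Cholesky factor of $\tilde X'[\pi(j)]$, the indices being ordered from the root. These definitions agree on nested paths. (This is the factorized approximate inverse of [12].)

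(b) Compute an estimate $\tilde Z$ of $Z=R^{-T}Y'R^{-1}$. Let $D$ be block diagonal, with $D[\beta]=\tilde Z[\beta]^{1/2}$ for each block $\beta$ of the dissection, and put $B=R^TDR$.

(c) Replace $P$ by the weighted geometric mean

$$P_+=T^T(T^{-T}BT^{-1})^{1/p}\,T,$$

and replace $1+\tau$ by $\max\{1,e^{-\delta/p}(1+\tau)\}$.

We first compare $B$ with $B_\tau^*$. Let $B'=R^{-T}B^*_\tau R^{-1}\in\mathcal K$, and let $D'$ be its block diagonal part. Distinct blocks of equal depth are not coupled in $B'$. Splitting a vector into $\ell$ parts according to depth therefore shows that $B'\preceq\ell D'$. By (4) and Lemma 1,

$$\langle X',B\rangle\le e^{\delta/2}\operatorname{tr}D,\qquad\langle Y',B^{-1}\rangle=\langle Z,D^{-1}\rangle\le e^{\delta/2}\operatorname{tr}D,$$

$$\operatorname{tr}D'=\langle\tilde X',B_\tau^*\rangle\le e^{\delta/2}\langle X',B^*_\tau\rangle,\qquad\langle\tilde Z,D'^{-1}\rangle\le e^{\delta/2}\ell\,\langle Y',(B^*_\tau)^{-1}\rangle .$$

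The Cauchy–Schwarz inequality gives $(\operatorname{tr}D)^2\le\operatorname{tr}D'\cdot\langle\tilde Z,D'^{-1}\rangle$. Combining these bounds with (11), we obtain

$$\langle X',B\rangle\langle Y',B^{-1}\rangle\le e^{4\delta}\ell\kappa_*\psi^{p-1}. \tag{15}$$

Now let $G=(T^{-T}BT^{-1})^{1/p}$. Before the shift is changed, (9) gives

$$U_+=\operatorname{tr}(M^{-1}G)^p\le\langle X',B\rangle,\qquad V_+=\operatorname{tr}(MG^{-1})^p\le\langle Y',B^{-1}\rangle .$$

After it is changed, we have $\psi_+^p\le e^{5\delta}\ell\kappa_*\psi^{p-1}$ by (15). So the inequality $\psi\le e^{5\delta}\ell\kappa_*\le2\ell\kappa_*$ persists until $\tau=0$.

This takes $O(p\log\kappa)$ iterations. With $\zeta'$ chosen as before, each uses $O((t+L)\,p\sqrt{\ell\sigma}\log p)$ products. The count follows from (3) and $p=O(L)$. ∎

## 5. Optimality of the Number of Products

We now show that the factors $w$, $\sqrt\sigma$ and $\log\kappa$ are needed simultaneously, even by methods that form no matrix at all.

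**THEOREM 3.** *There are absolute constants $c,C>0$ with the following property. Let $J$ be the band $|i-j|\le w$, and let*

$$w\ge2,\qquad\sigma\ge C,\qquad n\ge(w\sigma\log\kappa)^C,\qquad\kappa\ge n^C .$$

*Suppose that a randomized method makes at most $q$ adaptively chosen products. Suppose also that, for every $b$ and every $A$ satisfying (1) and $\kappa_J(A)\le\sigma$, it returns with probability at least $2/3$ a point $\hat x$ with*

$$f(\hat x)-\min f\le\tfrac12\big(f(0)-\min f\big). \tag{16}$$

*Then $q\ge c\,w\sqrt\sigma\log\kappa$.*

In this range $L=O(\log n)$ for $\zeta=1/3$. Theorem 2, followed by conjugate gradients, therefore attains the bound within a factor $O(\log^4n)$.

The notation of the proof is independent of Sections 3 and 4. Let $\mathcal W(a,\nu)$ be the distribution of $\Gamma\Gamma^T$ for a standard normal $a\times\nu$ matrix $\Gamma$, $\nu\ge a$. We need three classical facts [13].

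(W1) In any fixed orthonormal basis, a matrix $N\sim\mathcal W(a,\nu)$ has the form
$$\begin{pmatrix}\chi^2&\chi g^T\\ \chi g&gg^T+N'\end{pmatrix}.$$
Here $\chi^2$ is chi-squared with $\nu$ degrees of freedom, $g$ is standard normal, $N'\sim\mathcal W(a-1,\nu-1)$, and the three are independent.

(W2) Let $R$ be a fixed $a\times r$ matrix of rank $r$, let $\Sigma=R^TR$, and let $\Theta=\Sigma^{-1/2}R^TN^{-1}R\,\Sigma^{-1/2}$. Then $\Theta^{-1}\sim\mathcal W(r,\nu-a+r)$. The density of $\Theta$ on the positive definite matrices is proportional to
$$\varphi(\Theta)=(\det\Theta)^{-(\nu-a+2r+1)/2}\exp(-\tfrac12\operatorname{tr}\Theta^{-1}).$$

(W3) The density of $\mathcal W(r,r+1)$ is $c_re^{-\operatorname{tr}W/2}$ on the positive definite matrices, with $c_r\le1$. In particular, the least eigenvalue is exponentially distributed with mean $2/r$.

*Proof of Theorem 3.* We write $o(1)$ for quantities that can be made arbitrarily small by increasing $C$. Put

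$$r=w-1,\qquad d=\lfloor n/w\rfloor,\qquad\gamma=\frac{54}{\sqrt\sigma},\qquad\eta=\frac{330\,d^5}\kappa,\qquad k=\Big\lfloor\frac{r\log(1/\eta)}{8\gamma}\Big\rfloor .$$

For large $C$ we have $\gamma\le1/2$ and $\eta\le d^{-10}$. Moreover, $k$ is of order $w\sqrt\sigma\log\kappa$, and $d$ exceeds any prescribed power of $w\sigma\log\kappa$. We may assume that $n=dw$, since surplus variables can be left uncoupled.

Suppose that $13(q+1)\le k$. Run the method 13 times, evaluate $f$ at each result by one more product, and keep the best point. This uses at most $k$ products, and it fails to achieve (16) with probability at most $3^{-13}$ on each admissible problem. We shall obtain a contradiction.

*The random problem.* Take independent $N\sim\mathcal W(d,\lceil(1+\gamma)d\rceil)$ and $W\sim\mathcal W(r,r+1)$, and an independent standard normal $b_1\in R^r$. Let $G$ consist of the first $r$ columns of $I_d$, and let $H=N^{-1}G$ have rows $h_i^T$. Order the variables as $x=(u_1,z_1,\dots,u_d,z_d)$, with $u_i\in R^r$ and $z_i\in R$. Define $b^Tx=b_1^Tu_1$ and

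$$x^TAx=(z+Hu_1)^TN(z+Hu_1)+\eta\,u_1^TWu_1+9d^3Q,\qquad Q=\sum_{i<d}\|u_{i+1}-u_i\|^2 . \tag{17}$$

Minimizing first over $z,u_2,\dots,u_d$ shows that

$$-2\eta\min f=b_1^TW^{-1}b_1 . \tag{18}$$

By (10), (W3) and Markov's inequality, with probability $1-o(1)$ we have

$$(81d/\sigma)I\preceq N\preceq9dI,\qquad W\succeq I/d,\qquad\operatorname{tr}W\le d . \tag{19}$$

In that case $\|H\|\le1$. Using $\sum_i\|u_i\|^2\le2d\|u_1\|^2+2d^2Q$, we find that the eigenvalues of $A$ lie in $[\eta/(6d^2),\,55d^3]$. So (1) holds after multiplication by a known constant.

To bound $\kappa_J(A)$, replace the middle factor $N$ in (17) by $9dI$. This gives a matrix $B^\circ$ with $A\preceq B^\circ\preceq(\sigma/9)A$. Next replace its first term by $9d\sum_i(z_i+h_i^Tu_i)^2$. This gives a matrix $B$ of pattern $J$. Since $\sum_i(h_i^T(u_i-u_1))^2\le d^2Q$, we have $B\preceq3B^\circ$ and $B^\circ\preceq3B$. Hence $A\preceq3B\preceq\sigma A$, and the problem is admissible whenever (19) holds. The overall probability of failure is therefore at most $3^{-13}+o(1)<10^{-6}$.

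*The information obtained.* Expanding (17) shows that a product with $A$ can be calculated from one product with $N$ and the matrix

$$Z=G^TN^{-1}G+\eta W .$$

We give $Z$ to the method free of charge. Let the *record* consist of $b_1$, the random choices of the method, $Z$, and the $k$ products with $N$. Adding queries if necessary, we may suppose that the $k$ vectors multiplied by $N$ are linearly independent.

For the moment, run the method with a *fixed* matrix $Z^\circ$ in place of $Z$, and with $b_1$ and its random choices fixed. Apply (W1) in a basis that begins with the first query. The answer determines $\chi$ and $g$, and all later products are equivalent to products with the independent matrix $N'$. If a matrix $R$ has first row $a^T$ and remaining rows $\bar R$ in this basis, then

$$R^TN^{-1}R=aa^T/\chi^2+R'^TN'^{-1}R',\qquad R'=\bar R-ga^T/\chi . \tag{20}$$

Start with $R=G$ and repeat this elimination $k$ times. The successive matrices $R$ have rank $r$ almost surely, and we obtain

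$$G^TN^{-1}G=\Xi+\Sigma^{1/2}\Theta\Sigma^{1/2}. \tag{21}$$

Here $\Xi$ and the final $\Sigma=R^TR$ are determined by the answers. By (W2), $\Theta$ is independent of the answers and has density proportional to $\varphi$, with $\nu-a=\lceil\gamma d\rceil$.

Consider one elimination, and let $\Sigma$ and $\Sigma'$ be the values of $R^TR$ before and after it. Put $\hat a=\Sigma^{-1/2}a$ and $\hat g=\Sigma^{-1/2}\bar R^Tg$. Then $\|\hat a\|\le1$, the vector $\hat g\in R^r$ is normal with covariance at most $I$, and

$$\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}=I-\Big(1-\frac{\|g\|^2}{\chi^2}\Big)\hat a\hat a^T-\frac{\hat g\hat a^T+\hat a\hat g^T}\chi .$$

By (10), except with probability $O(e^{-c_1d/k^2})$ for an absolute $c_1>0$, both $\|\hat g\|/\chi$ and $\big|\,\|g\|^2/\chi^2-(1+\gamma)^{-1}\big|$ are at most $1/(10k)$. The displayed matrix then lies between $1-0.6/k$ and $1+0.6/k$ times $I-\gamma(1+\gamma)^{-1}\hat a\hat a^T$.

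If this happens in all $k$ eliminations, the final $\Sigma$ satisfies

$$\Sigma\preceq2I,\qquad\det\Sigma\ge e^{-\gamma k-r}>(2\sqrt\eta)^{r/2}.$$

Applying (10) also to $\Theta^{-1}$, we conclude that, except with probability $O(ke^{-c_1d/k^2})$,

$$\Sigma\text{ has at least } r/2\text{ eigenvalues}\ge\sqrt\eta,\qquad\text{and}\qquad\|\Theta^{-1}\|\le10d . \tag{22}$$

We now return to the true $Z$. By (W3), its density given $N$ is at most $\eta^{-r(r+1)/2}$. Also $\|Z\|\le1$ under (19). Integrating the last probability over all $Z^\circ$ with $\|Z^\circ\|\le1$, we find that (22) fails in the true run with probability at most

$$o(1)+(2/\eta)^{r^2}\,O(ke^{-c_1d/k^2})=o(1).$$

The joint density of $(Z,N)$ is proportional to the density of $N$ times the density of $W$ at $(Z-G^TN^{-1}G)/\eta$. For each value of $Z$, decompose the distribution of $N$ as in (21). This shows that, given the record, the density of $W$ on the positive definite matrices is proportional to

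$$e^{-\operatorname{tr}W/2}\,\varphi(\Theta),\qquad\text{where}\quad\Theta=\Sigma^{-1/2}(Z-\Xi-\eta W)\Sigma^{-1/2}. \tag{23}$$

*The remaining uncertainty.* Fix a record for which the first part of (22) holds. Let $\Pi$ be the spectral projector of $\Sigma$ for the eigenvalues that are at least $\sqrt\eta$. The positive definite matrices are partitioned into half-lines

$$W=W^\circ+s\,\Pi/r,\qquad s>0,$$

with $W^\circ$ singular and semidefinite. On such a half-line $\lambda_{\min}(W)\le s/r$, and $\operatorname{tr}W$ increases with $s$ at a rate of at least $1/2$.

Let $\mathcal G$ be the event that (19) and (22) hold. On $\mathcal G$ we have $s\le2d$. Consider a half-line that contains a point with $s\le2d$, $\Theta\succ0$ and $\|\Theta^{-1}\|\le10d$. As $s$ ranges over $[0,2d]$, the matrix $\Theta$ moves by at most $2d\sqrt\eta\le2d^{-4}$ in norm. It therefore stays positive definite, with $\|\Theta^{-1}\|\le20d$. The gradient of $\log\varphi$ has trace norm $O(d^3)$ there, so $\varphi$ stays within a factor two of its value at the given point.

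Put $\xi=10^{-4}$. By (23), the conditional probability of $s\le\xi$ on this half-line is at least $(1-e^{-\xi/4})/4\ge\xi/20$ times that of $s\le2d$. Integrating over half-lines and records, we obtain

$$\Pr\big(\mathcal E\text{ and }\lambda_{\min}(W)\le\xi/r\big)\ge\frac\xi{20}\Pr(\mathcal E\cap\mathcal G) \tag{24}$$

for every event $\mathcal E$ that is determined by the record.

Take $\mathcal E=\{-2\eta f(\hat x)\le5r\}$. By (W2), $\|b_1\|^2/(b_1^TW^{-1}b_1)$ is chi-squared with two degrees of freedom, independently of $b_1$. Hence $b_1^TW^{-1}b_1\le5r$ with probability at least $0.9$, and (18) gives $\Pr(\mathcal E)\ge0.9$. The left side of (24) is thus at least $\xi/25$.

Suppose that the event on the left of (24) occurs and that (16) holds. Then $b_1^TW^{-1}b_1\le10r$. Consequently $(b_1^Tv)^2\le10\xi$, where $v$ is a unit eigenvector of $W$ for its least eigenvalue. Since $b_1$ and $W$ are independent, the probability that $\lambda_{\min}(W)\le\xi/r$ and $(b_1^Tv)^2\le10\xi$ is at most $(\xi/2)\sqrt{10\xi}$. Therefore (16) fails with probability at least

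$$\xi/25-(\xi/2)\sqrt{10\xi}>2\cdot10^{-6},$$

which is the required contradiction. Hence $13(q+1)>k$, and the theorem follows. ∎

## 6. Additional Remarks

The bound $\sigma$ need not be known in order to minimize $f$. One may try $\sigma=2,4,8,\dots$, each time allowing the number of products that would give relative accuracy $\varepsilon/\kappa^2$, and stop when $\|Ax-b\|^2\le\varepsilon\|b\|^2/\kappa$. By (1), this test guarantees relative accuracy $\varepsilon$ in $f$. With probability at least $1-\zeta$, it is passed no later than the first trial with $\sigma\ge\kappa_J(A)$.

The factor $\log\kappa$ is a cost of starting from nothing, and it is not paid again when the Hessian of a nonlinear function changes. Suppose that $A/2\preceq A'\preceq2A$, that $\kappa_J(A)$ and $\kappa_J(A')$ are at most $\sigma$, and that products with both matrices are available. By (2), every matrix on the segment from $A$ to $A'$ satisfies the same bound. We may therefore replace Step 3 by a move along this segment. Lemma 4 shows that $O(p\delta^{-3})$ phases carry the inequality $\psi\le e^{19\delta}\sigma$ from $A$ to $A'$, at a cost of $t^2\sqrt\sigma\,(L/\delta)^{O(1)}$ products.

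For the diagonal pattern we have $t=1$ and $F=J$. If the entries of $A$ are available, as in [10], we can first scale $A$ to have unit diagonal, after which $\kappa=n^2\sigma$ is admissible by [19]. Theorem 1 then finds a nearly optimal diagonal scaling in the time of $\sqrt\sigma$ products, apart from powers of $\log(n\sigma/\zeta)$ and $1/\delta$. There is also no fill for block diagonal and bordered block diagonal patterns.

The results have several limitations. The products are taken along directions chosen for the purpose of updating, and (8) does not impose a quasi-Newton equation. The powers of $L$ and $1/\delta$ are large, and we make no claim about practical performance. For two-dimensional grids, where $w$ is of order $\sqrt n$, only Theorem 2 can improve on the trivial count $n$. We do not know whether the count of Theorem 2 can be attained with sparse storage, nor whether the fill can be avoided for band patterns.

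## 7. Conclusion

For any pattern of bounded treewidth, a sparse positive definite matrix can be updated from gradient differences until it preconditions an arbitrary positive definite Hessian almost as well as the best matrix of that pattern. Apart from logarithmic factors, learning this matrix costs no more gradients than the standard bound for one solution by conjugate gradients with the best matrix already known. For band patterns of width $w$, in the range of Theorem 3, the number of gradients needed to halve the error is $w\sqrt\sigma\log\kappa$, within a factor $O(\log^4n)$.
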